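# How Many Permutations Does a Substructure Token Need? Tight Bounds for Orderings Guided by Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph transformer can turn a substructure into a token by pooling over its adjacency matrices under several node orderings. DeepGraph limits these orderings with a depth-first search (DFS) that prefers nodes of small degree. We determine how far this reduction can be pushed in the worst case over connected $n$-node substructures. We consider all rules that pick nodes one at a time and treat two nodes alike whenever color refinement, rerun after each pick, does not separate them.

The degree rule can leave $(n-3)!/2$ distinct matrices. The best rule in the class leaves

$$2^{\,n\sqrt{\frac12\log_2 n}\;\pm\;O(n\log\log n)}.$$

The lower bound holds for every rule in the class, and the upper bound is attained by a DFS that samples an ordering in polynomial time. In contrast, every breadth-first rule in the class leaves $2^{\Omega(n\log n)}$ matrices on some substructure. For substructures with at most $dn$ edges, where $64\le d\le\sqrt{\log_2 n}$, we determine the optimal exponent up to a constant factor.

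## 1 Introduction

DeepGraph (Zhao et al., 2023) adds substructure tokens to a graph transformer so that the model can benefit from depth. Each token is computed from the adjacency matrix of its substructure. Since this matrix depends on the node order, the encoder is pooled over orderings. To avoid using all $n!$ of them, Zhao et al. run a DFS that prefers small degrees and breaks ties at random (their Section 5.2 and Appendix E). They describe the saving as large and note that big substructures remain out of reach, but they give no bound.

Degree is a weak way to break ties, and several improvements suggest themselves. One could use richer node labels, recompute them after each pick, change the traversal, or train a message passing network to choose the next node. We ask how many distinct adjacency matrices must remain after such changes.

The answer lies strictly between exponential and factorial, and it depends on the traversal. Call a rule *guided* if it gives equal probability to nodes that color refinement cannot separate once the visited nodes are marked. Table 1 summarizes the results. Logarithms have base 2 throughout.

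| Ordering rule | Logarithm of the worst-case number of matrices |
|---|---|
| Degree-ordered DFS (DeepGraph) | $(1-o(1))\,n\log n$ |
| Best guided breadth-first search (BFS) | $\Theta(n\log n)$ |
| Best guided DFS | $n\sqrt{\frac12\log n}\pm O(n\log\log n)$ |
| Best guided rule of any kind | $n\sqrt{\frac12\log n}\pm O(n\log\log n)$ |

*Table 1: Worst case over connected substructures with $n$ nodes.*

The paper makes three contributions.

- We prove a superexponential lower bound for every guided rule. It holds even if the rule spends unlimited time choosing among color classes. Adding counts of bounded-size patterns to the node labels can at most halve the leading term of the exponent.
- We construct a guided DFS, called Detour DFS, that matches the lower bound, including its leading constant. The same rule is optimal up to a constant factor in the exponent for graphs with at most $dn$ edges, for $64\le d\le\sqrt{\log n}$.
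- We show that refinement alone is not enough. Every guided BFS has worst case $2^{\Omega(n\log n)}$. For infinitely many $n$, so does every guided DFS that always keeps the priority for least degree.

These bounds are asymptotic. Most substructures used by Zhao et al. have at most ten nodes, so our results concern how their encoding scales to larger ones, such as neighborhoods in dense graphs.

## 2 Related Work

**Permutation-based encoding** Relational pooling averages an encoder over node permutations (Murphy et al., 2019). BFS orderings are used to reduce their number in graph generation (You et al., 2018) and in local relational pooling (Chen et al., 2020). Chen et al. (2021) learn a distribution over orderings with a graph network that picks one node at a time. Frame averaging (Puny et al., 2022), weighted frames (Dym et al., 2024) and canonicalization (Ma et al., 2024) provide a general language for such reductions. The quantity we study is the size of the induced canonicalization.

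**Individualization and refinement** Alternating between marking a node and refining colors is the basis of practical isomorphism solvers (McKay and Piperno, 2014). The closest lower bound that we know is due to Neuen and Schweitzer (2018), who construct rigid graphs with search trees of size $2^{\Omega(n)}$. Their result also allows Weisfeiler–Leman refinement of any fixed dimension and pruning by invariants, so it covers algorithms that ours does not. For guided rules, we raise the bound to a superexponential one and match it.

Goldberg (1983) obtained a $2^{O(n)}$ isomorphism test by processing independent parts of a graph separately, and Babai (2019) computes a single canonical matrix in quasipolynomial time. Neither procedure is a guided rule.

**Techniques** Unions of graphs that refinement cannot distinguish are a known difficulty for solvers, and they motivate component recursion (Junttila and Kaski, 2011). Our lower bound optimizes this obstruction. Our upper bound uses the halving argument of Hopcroft (1971) and the flip of a graph along its color classes (Kiefer et al., 2015). The idea that either a class splits substantially or the graph falls apart goes back to Goldberg. To our knowledge, the tight rate, the detour rule and the separation of DFS from BFS are new.

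## 3 Preliminary

### 3.1 Substructure and Ordering

A substructure is a connected simple graph $G$ with $n$ nodes. As in DeepGraph, its token depends only on adjacency. We write $L=\log n$ and assume that $n$ is large.

A *prefix* $\sigma$ is a sequence of distinct nodes, which we call visited. A *rule* assigns to each pair $(G,\sigma)$ a probability distribution on the unvisited nodes, and this assignment commutes with isomorphisms. Starting from the empty prefix, the rule generates an ordering of all nodes. The adjacency matrix in that ordering is its *code*. Two orderings have the same code exactly when they differ by an automorphism of $G$.

Among the visited nodes that still have an unvisited neighbor, a *DFS rule* takes the latest and a *BFS rule* takes the earliest. The unvisited neighbors of that node are the *candidates*, and the next node must be one of them. At the first step all nodes are candidates. DeepGraph's rule is the DFS rule that picks uniformly among the candidates of least degree.

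### 3.2 Color Refinement

A partition of the nodes into *cells* is *equitable* if, for any cells $D,D'$, all nodes of $D$ have the same number of neighbors in $D'$. Let $\pi(\sigma)$ be the coarsest equitable partition in which every visited node is a singleton. Every other equitable partition with these singletons refines $\pi(\sigma)$.

Color refinement computes $\pi(\sigma)$ in polynomial time, together with an ordering of its cells that commutes with isomorphisms (Berkholz et al., 2017). We call this ordering canonical. The candidates of a DFS or BFS always form a union of cells.

## 4 Theoretical Results

We first define the cost of a rule. We then show that the natural traversals have factorial cost, and give a lower bound that no guided rule can avoid.

### 4.1 Definition of Encoding Size

For a rule $\mathcal R$ and an encoder $g$, the pooled token is

$$h(G)=\sum_{A}\Pr\nolimits_{\mathcal R}[\text{the code is }A]\;g(A).$$

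**Definition 1.** The *encoding size* $N_{\mathcal R}(G)$ is the number of codes with positive probability. The rule $\mathcal R$ is *guided* if, at every prefix $\sigma$, its probabilities are constant on each cell of $\pi(\sigma)$.

The encoding size is the number of evaluations of a black-box encoder needed for exact pooling. It is also the number of different inputs that represent one substructure when pooling is replaced by sampling. It does not measure the number of samples needed to approximate a bounded mean.

DeepGraph's rule is guided. So is a rule that samples from the scores of a deterministic message passing network whose input marks the positions of the visited nodes, since such scores are constant on cells (Xu et al., 2019; Morris et al., 2019).

### 4.2 Degree Sorting and Breadth-First Search Remain Factorial

**Theorem 1 (Sorting does not remove the factorial).**

(a) *Suppose that a DFS rule ranks candidates by an isomorphism-invariant node label that does not depend on the prefix, and breaks ties uniformly. For every $n\ge5$, some substructure has $N_{\mathcal R}(G)\ge (n-3)!/2$.*

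(b) *For infinitely many $n$, there is a substructure on which every guided DFS rule that always picks a candidate of least degree has $\log N_{\mathcal R}(G)\ge(\frac15-o(1))\,n\log n$.*

See Appendix A.1 for the proof. Part (a) applies to DeepGraph and to any replacement of degree by another fixed invariant label. Part (b) shows that using refinement only to break degree ties does not solve the problem.

**Theorem 2 (Every guided BFS is factorial).** *For all large $n$, there is a substructure on which every guided BFS rule has $\log N_{\mathcal R}(G)\ge(\frac16-o(1))\,n\log n$.*

See Appendix A.2 for the proof. A BFS must order a whole layer before it visits the nodes that would tell the members of that layer apart.

### 4.3 A Lower Bound for Every Guided Rule

We now allow any traversal. For a fixed integer $p$, we also consider a larger class of rules. Label each node by the number of induced subgraphs of each rooted isomorphism type, with at most $p$ nodes, that are rooted at it. A rule is *$p$-guided* if it is constant on the cells obtained when refinement starts from these labels and the visited singletons.

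**Theorem 3 (Lower bound).** *For all large $n$, the following hold.*

(a) *There is a substructure on which every guided rule satisfies*

$$\log N_{\mathcal R}(G)\ \ge\ n\sqrt{L/2}-O(n\log L).$$

(b) *For $64\le d\le\sqrt L$, there is a substructure with at most $dn$ edges on which every guided rule satisfies*

$$\log N_{\mathcal R}(G)\ \ge\ \Omega\big(nd\log(2L/d^2)\big).$$

(c) *For fixed $p$, there is a substructure on which every $p$-guided rule satisfies*

$$\log N_{\mathcal R}(G)\ \ge\ \tfrac12\,n\sqrt{L/2}-O_p(n\log L).$$

*In each case, if $B$ denotes the right-hand side, every code has probability at most $2^{-B}$.*

See Appendix A.3 for the proof. By the last statement, discarding rare codes does not help: any set of codes carrying half of the probability has at least $2^{B-1}$ elements. Each graph in the proof is the one-hop neighborhood of a single node.

## 5 Approach

Theorem 1(b) exploits picks that have many possible outcomes but barely refine the partition. We make the DFS leave such a region whenever a nearby node is certain to split a large cell. The remaining picks turn out to be limited by the same obstruction as in Theorem 3.

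### 5.1 Flipped Graph and Heavy Cells

Set $T=\lceil L^2\rceil$, and let $\pi$ be an equitable partition. For each pair of cells $D,D'$, possibly equal, consider the pairs of distinct nodes with one end in $D$ and the other in $D'$. If more than half of them are edges, exchange edges and non-edges on these pairs. The result is the *flipped graph* $F$.

Every node of $D$ has the same number $f(D,D')$ of $F$-neighbors in $D'$, and

$$f(D,D')\le |D'|/2,\qquad |D|\,f(D,D')=|D'|\,f(D',D).\tag{1}$$

The *cell graph* joins $D$ and $D'$ when $f(D,D')>0$. A cell $D$ is *heavy* if $f(D,D')\ge T^2$ for some cell $D'$.

### 5.2 Depth-First Search with Detours

Detour DFS runs in phases. A phase that starts at prefix $\sigma$ proceeds as follows.

1. Compute $\pi(\sigma)$ and its cell graph. These remain the reference for the whole phase.
2. Let $C$ be the canonically first cell among the candidates of least degree. Visit a uniformly random node $v_0\in C$.
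3. If no heavy cell is within distance $T$ of $C$ in the cell graph, end the phase.
4. Otherwise, take the lexicographically first shortest path $C=D_0,D_1,\dots,D_k$ to a heavy cell. For $i=1,\dots,k$, visit a uniformly random $G$-neighbor $v_i$ of $v_{i-1}$ in $D_i$.

A phase that reaches step 4 is a *detour*, even if $k=0$.

Step 4 is a valid continuation of a DFS. Between two consecutive cells of the path, $G$ is neither complete nor empty. Equitability then has two consequences: every node in one cell has a neighbor in the other, and neither cell is a singleton. The cells of the path are distinct, so $D_i$ is entirely unvisited when $v_i$ is chosen. Thus $v_i$ is an unvisited neighbor of the latest visited node.

Every pick is uniform on a union of current cells. The phases can be recovered from the prefix, and all choices commute with isomorphisms. Hence Detour DFS is a guided DFS rule. It uses at most $n$ runs of color refinement and polynomial time in total.

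### 5.3 Encoding Size of Detour DFS

**Theorem 4 (Upper bound).** *On every substructure with $n$ nodes, Detour DFS satisfies*

$$\log N_{\mathcal R}(G)\ \le\ n\sqrt{L/2}+O(n\log L).$$

*If $G$ has at most $dn$ edges, where $1\le d\le\sqrt L$, then also*

$$\log N_{\mathcal R}(G)\ \le\ O\big(nd\log(2L/d^2)\big).$$

See Appendix A.4 for the proof. The rate has a short explanation. The dominant picks each detach a small component of the flipped graph. Up to symmetry, a component with $x$ nodes is specified either by about $x^2/2$ bits or by the $L$ bits naming one of its nodes. The cost per node is therefore about $\min\{x^2/2,L\}/x$. This is largest at $x=\sqrt{2L}$, where it equals $\sqrt{L/2}$.

Theorems 3 and 4 together give the main result.

**Corollary 5.** *Whether the minimum ranges over all guided rules or only over guided DFS rules,*

$$\min_{\mathcal R}\ \max_{G}\ \log N_{\mathcal R}(G)=n\sqrt{\tfrac12\log n}\ \pm\ O(n\log\log n),$$

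*where $G$ ranges over connected $n$-node graphs. If $G$ is restricted to at most $dn$ edges, with $64\le d\le\sqrt{\log n}$, the value is $\Theta\big(nd\log(2\log n/d^2)\big)$. For fixed $d\ge64$, this is $\Theta(n\log\log n)$.*

## 6 Conclusions

Among guided rules, the depth-first traversal chosen by Zhao et al. loses nothing in the leading term of the worst-case exponent, whereas breadth-first traversal is necessarily factorial. The loss in their encoding comes from sorting by degree. Refinement with detours lowers the exponent from about $n\log n$ to about $n\sqrt{\frac12\log n}$, and no guided rule lowers that leading term further.

We leave open the exact constant for $p$-guided rules, which our results determine within a factor of two. We also leave open the rate for rules that use lookahead or higher-dimensional Weisfeiler–Leman refinement.

## A Proof of Theorems

### A.1 Proof of Theorem 1

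**(a)** Let $G$ be the complement of the $n$-cycle. It is connected and vertex-transitive, so all nodes have the same label. After $t$ picks, where $1\le t\le n-3$, the latest node has at least $n-t-2$ unvisited neighbors. Hence at least $n(n-3)!$ orderings occur. The graph has $2n$ automorphisms, so at least $(n-3)!/2$ codes occur.

**(b)** We use a gadget that will also serve for Theorem 2. Given $m\ge2$ and $b\ge\log m+1$, choose distinct strings $\beta_1,\dots,\beta_m\in\{0,1\}^b$ whose last bit is zero. The gadget has three kinds of nodes:

- *selectors* $c_i$, for $1\le i\le m$;
- *literals* $u_{i,0},u_{i,1}$, both adjacent to $c_i$;
- *witnesses* $w_{j,0},w_{j,1}$, for $1\le j\le b$.

Join $u_{i,s}$ to $w_{j,\,s\oplus\beta_i(j)}$ for every $j$. Every witness is adjacent to exactly one literal of each pair. Every literal has $b$ witness neighbors, and different literals have different sets of witness neighbors.

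Now take $b=\lceil\log m\rceil+1$. Replace every witness by $t=\lceil(m+1)/b\rceil$ copies. Make all witnesses into one clique and all selectors into another. The resulting graph is connected and has $n=5m+O(\log m)$ nodes. Selectors have degree $m+1$, and all other nodes have larger degree. The rule therefore visits all selectors first.

While it does so, consider the partition with the following cells:

- each visited selector by itself;
- the pair of literals of each visited selector;
- all unvisited selectors;
- all literals of unvisited selectors;
- all witnesses.

This partition is equitable, so it refines $\pi(\sigma)$. Hence the unvisited selectors lie in one cell of $\pi(\sigma)$, and all $m!$ selector orders occur.

Automorphisms preserve the selectors, which have least degree, and hence also the literals and the witnesses. Group the witnesses by their literal neighborhoods. There are at most $2b$ groups. An automorphism that preserves each group fixes every literal and therefore every selector. So automorphisms induce at most $(2b)!$ permutations of the selectors, and

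$$\log N_{\mathcal R}(G)\ge\log\frac{m!}{(2b)!}=\left(\tfrac15-o(1)\right)n\log n.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $b=\lceil\log n\rceil+1$ and $m=\lfloor(n-2-4b)/6\rfloor$. Take two copies of the basic gadget from Appendix A.1, without extra witnesses or cliques. Give each copy a hub adjacent to all its selectors, and join the two hubs. Attach at most five leaves to the first hub to reach $n$ nodes, and count them as part of the first copy.

Fix a possible starting node, and consider the copy that does not contain it. A BFS visits nodes in nondecreasing distance from the start. It therefore visits all selectors of this copy before any of its literals or witnesses.

Until those selectors are exhausted, partition the selectors, literals and witnesses of this copy as in Appendix A.1, and make every other node a singleton. This partition is equitable. Thus, whenever the rule can pick one unvisited selector of this copy, it can pick any of them. At least $m!$ orderings occur.

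An automorphism that fixes all $4b$ witnesses fixes the literals, then the selectors, and then the hubs. Hence there are at most $5!\,n^{4b}$ automorphisms, and

$$\log N_{\mathcal R}(G)\ge\log m!-O(\log^2n)=\left(\tfrac16-o(1)\right)n\log n.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

Call a family of graphs *compatible* if they share a node set and an equitable partition of it, with the same neighbor counts between classes.

**Lemma 6.** *Let $2\le s=O(L)$ and $q=\lfloor(n-1)/s\rfloor$. Take $q$ compatible, connected, pairwise non-isomorphic graphs with $s$ nodes each, called blocks. Form $G$ from their disjoint union by adding $n-1-qs$ isolated nodes and then a hub adjacent to all other nodes. Under any guided rule, every code of $G$ has probability at most $1/q!$, and*

$$\log q!\ \ge\ \frac ns\big(L-O(\log L)\big).\tag{2}$$

*The same holds for $p$-guided rules if the nodes in each class, across all blocks, have equal labels in $G$.*

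*Proof.* Call a block untouched if it has no visited node. For each class, merge its copies in all untouched blocks into one cell. Make every other node a singleton. This partition is equitable, and in the $p$-guided case it respects the labels. The rule is therefore constant on its cells, so it gives every untouched block the same total probability. Consequently, the order in which the blocks are first touched is a uniformly random permutation.

The hub is the only node of degree $n-1$. The blocks are the components with at least two nodes that remain after its removal. Since they are pairwise non-isomorphic, the code determines the order in which they were first touched. This gives the probability bound. Inequality (2) follows from $q!\ge(q/e)^q$. $\blacksquare$

We also need a standard estimate for regular graphs, whose proof we include.

**Lemma 7.** *If $\Delta<x$ is even, the number of isomorphism classes of $\Delta$-regular graphs on $x$ nodes is at least*

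$$\binom{x(x-1)/2}{\Delta x/2}\,x^{-2x}.$$

*Proof.* We show that the regular sequence has the most labeled realizations among degree sequences with sum $\Delta x$. Any other such sequence has entries $d_u\ge d_v+2$. Fix the following data: the edges avoiding $u$ and $v$, the status of $uv$, the common neighbors of $u$ and $v$, and the set $Q$ of other nodes adjacent to exactly one of them.

If these data are consistent with the sequence, the number of completions is $\binom{|Q|}{a}$, where $a-(|Q|-a)=d_u-d_v\ge2$. After replacing $(d_u,d_v)$ by $(d_u-1,d_v+1)$, the number of completions is $\binom{|Q|}{a-1}$, which is no smaller. Repeating this operation ends at the regular sequence.

There are at most $x^x$ degree sequences, and an isomorphism class has at most $x!\le x^x$ labelings. The bound follows. $\blacksquare$

**Proof of (a).** Take $x\equiv1\pmod4$ and $\Delta=(x-1)/2$. The $\Delta$-regular graphs on $x$ nodes are compatible. They are connected, because each component has more than $x/2$ nodes. By Lemma 7, they form at least $2^{x^2/2-O(x\log x)}$ isomorphism classes. This number is at least $n$ for some $x=\sqrt{2L}+O(\log L)$. Lemma 6 with $s=x$ gives

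$$\log q!\ \ge\ n\,\frac{L-O(\log L)}{\sqrt{2L}+O(\log L)}\ =\ n\sqrt{L/2}-O(n\log L).$$

**Proof of (b).** Put $y=L/d^2\ge1$ and $\ell=\log(2y)$. Choose an even $\Delta\in[d,d+2)$, and set

$$x=1+\lceil16\Delta y/\ell\rceil,\qquad w=(x-1)/\Delta.$$

Then $w\ge\max\{2,\sqrt{2y}\}$. Since $\Delta\ge64$,

$$2\log x\le2\log(2\Delta w)\le2(2+\log\Delta)\log w\le(\Delta/4)\log w.$$

By Lemma 7 and $\binom Pk\ge(P/k)^k$, the logarithm of the number of $\Delta$-regular isomorphism classes is at least

$$\frac{\Delta x}2\log w-2x\log x\ \ge\ \frac{\Delta x}{4}\log w\ \ge\ \frac{\Delta x\ell}8\ \ge\ 2\Delta^2y\ \ge\ L.$$

Add to each such graph a node adjacent to all its nodes. This gives at least $n$ compatible, connected, pairwise non-isomorphic blocks of size $s=x+1=O(L/(d\ell))$. The graph in Lemma 6 has at most $(\Delta/2+2)n\le dn$ edges, and (2) gives $\log q!=\Omega(nd\ell)$.

**Proof of (c).** Take $y$ disjoint pairs of nodes. Put an edge inside each pair, and join every two pairs by one of their two perfect matchings. This yields $2^{\binom y2}$ connected graphs, which are compatible with the pairs as classes. Swapping the nodes in all pairs simultaneously is an automorphism. Hence the two nodes of a pair have the same rooted subgraph counts.

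The list of these counts over all pairs takes at most $2^{O_p(y\log y)}$ values. An isomorphism class contains at most $(2y)!$ of the graphs. For some $y=\sqrt{2L}+O_p(\log L)$, we can therefore choose $n$ pairwise non-isomorphic graphs with the same list. They also have the same unrooted counts of induced subgraphs with at most $p$ nodes. Use $q$ of them as blocks.

It remains to check the labels in $G$. Let $v$ and $v'$ be corresponding nodes of different blocks $K$ and $K'$. A node set of size at most $p$ containing $v$ consists of a rooted part in $K$, a part in $K'$, and a remainder. Its rooted isomorphism type is determined by the types of the first two parts and by the remainder. The equal counts give a type-preserving bijection to sets with a part in $K'$ rooted at $v'$, a part in $K$, and the same remainder. So $v$ and $v'$ have equal labels in $G$. Lemma 6 with $s=2y$ completes the proof. $\blacksquare$

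### A.4 Proof of Theorem 4

Each pick $v$ refines $\pi(\sigma)$ to $\pi(\sigma v)$. Within each old cell, designate the canonically first largest new cell. Call the nodes outside the designated cells *moved* by this pick. When a node is moved, the size of its cell at least halves. Therefore, along any ordering,

$$\text{the total number of moves is at most }nL.\tag{3}$$

We will also use the following observation. Let $F$ be the flipped graph of $\pi$. Every refinement of $\pi$ that is equitable for $G$ is equitable for $F$. Indeed, between two of its cells, $F$ is either $G$ or the complement of $G$.

**Lemma 8.** *During every detour, at least $T^2$ nodes are moved.*

*Proof.* Use the cells and the flipped graph from the start of the phase. The last node $v_k$ has at least $T^2$ $F$-neighbors in some cell $D'$. By (1), at least $T^2$ nodes of $D'$ are not $F$-neighbors of $v_k$.

At the end of the phase, $v_k$ is a singleton, so both sets are unions of cells. The nodes of $D'$ that were never moved during the phase lie in a single final cell. Hence all nodes of one of the two sets were moved. $\blacksquare$

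Every phase that is not a detour consists of one pick from a cell $C$. Set $R=2T^6$, and call this pick

- *small* if $|C|<R$;
- *major* if $|C|\ge R$ and it moves at least $T$ nodes;
- *minor* if $|C|\ge R$ and it moves fewer than $T$ nodes.

**Lemma 9.** *Let $v\in C$ be a minor pick, and let $K(v)$ be the component of $v$ in the flipped graph before the pick. The component of $C$ in the cell graph has fewer than $T$ cells, each with more than $T$ nodes. Every node of $K(v)$ is moved, so $|K(v)|<T$.*

*Proof.* Let $U$ be the set of moved nodes. The unmoved part of $C$ is a cell with more than one node, so $v\in U$. Thus $\rho=|U\cap C|/|C|$ satisfies $0<\rho<T/R$.

Consider the cells $D$ with $|U\cap D|=\rho|D|$. Let $\mathcal D$ be the component of $C$ in the subgraph of the cell graph that they induce. Each cell of $\mathcal D$ contains a moved node. Hence $|\mathcal D|<T$, and each such cell has at least $1/\rho>2T^5$ nodes.

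Take $D\in\mathcal D$ and any cell $D'$ with $f(D,D')>0$, allowing $D'=D$. Both cells are within distance $T$ of $C$. The phase is not a detour, so neither is heavy. By (1),

$$|D'|=|D|\,\frac{f(D,D')}{f(D',D)}>2T^3.$$

Suppose that an $F$-edge between $D$ and $D'$ joins a moved node $u$ to an unmoved node $z$. The new cell of $z$ has more than $2T^3-T\ge T^3$ nodes. By equitability, each of them has an $F$-neighbor in the new cell of $u$. But the new cell of $u$ has fewer than $T$ nodes, each with fewer than $T^2$ $F$-neighbors in the old cell of $z$. This is a contradiction.

Every $F$-edge between $D$ and $D'$ therefore has both ends moved or neither end moved. Counting the edges with moved ends gives

$$|U\cap D|\,f(D,D')=|U\cap D'|\,f(D',D).$$

Together with (1), this yields $|U\cap D'|=\rho|D'|$, so $D'\in\mathcal D$.

Hence $\mathcal D$ is the whole component of $C$ in the cell graph, and no $F$-edge among its cells leaves $U$. Since $v\in U$, we obtain $K(v)\subseteq U$. $\blacksquare$

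Before a minor pick, the nodes of $K(v)$ lie in cells with more than $T$ nodes. Afterwards they lie in cells with fewer than $T$ nodes. Cells never grow, so along any ordering,

$$\text{the sets }K(v)\text{ of the minor picks are pairwise disjoint.}\tag{4}$$

Call two possible picks at $\sigma$ *equivalent* if an automorphism of $G$ fixes $\sigma$ pointwise and maps one to the other. Equivalent picks lead to the same set of codes.

**Lemma 10.** *At a fixed prefix, consider the minor picks $v$ for which $G[K(v)]$ has $x$ nodes and $a$ edges. They form at most*

$$B(x,a)=\min\left\{n,\ T^x\binom{x(x-1)/2}{a}\right\}$$

*equivalence classes.*

*Proof.* The bound $n$ is immediate. For the other bound, list the nodes of $K(v)$ with $v$ first. Record the cell of each node and the edges of $G[K(v)]$. By Lemma 9, each node has fewer than $T$ possible cells, so the second expression bounds the number of records.

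Suppose that $v$ and $v'$ have the same record. Then there is a cell-preserving isomorphism $\varphi:G[K(v)]\to G[K(v')]$ with $\varphi(v)=v'$. Since flipping depends only on cells, $\varphi$ is also an isomorphism between the two components of $F$.

If the components coincide, extend $\varphi$ by the identity. Otherwise, exchange them using $\varphi$ and $\varphi^{-1}$, and fix all other nodes. In both cases we obtain an automorphism of $F$ that preserves every cell. It is therefore an automorphism of $G$, and it fixes the visited singletons. So $v$ and $v'$ are equivalent. $\blacksquare$

**Counting the codes.** Assign a cost to each pick:

$$c(\sigma,v)=\begin{cases}L&\text{in a detour},\\ \log R&\text{if small},\\ 1+L&\text{if major},\\ 1+3\log T+\log B(x,a)&\text{if minor, with parameters }x,a.\end{cases}$$

At every reachable prefix, summing over one representative of each equivalence class gives

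$$\sum_v2^{-c(\sigma,v)}\le1.\tag{5}$$

In a detour there are at most $n$ choices, and in a cell with $|C|<R$ there are fewer than $R$. In the remaining case, the major picks contribute at most $1/2$. There are at most $T^3$ possible pairs $(x,a)$, so by Lemma 10 the minor picks also contribute at most $1/2$. This proves (5).

Let $N(\sigma)$ be the number of codes reachable from $\sigma$, and let $W(\sigma)$ be the largest total cost of a completion of $\sigma$. We claim that $N(\sigma)\le2^{W(\sigma)}$. This holds for complete orderings. By backward induction and (5),

$$N(\sigma)\le\sum_vN(\sigma v)\le\sum_v2^{W(\sigma)-c(\sigma,v)}\le2^{W(\sigma)}.$$

It remains to bound the total cost of one ordering.

- By (3) and Lemma 8, there are at most $nL/T^2$ detours. Each has at most $T+1$ picks, so their total cost is at most $n(T+1)L^2/T^2\le2n$.
- By (3), there are at most $nL/T$ major picks. Their total cost is at most $2n$.
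- The small picks cost at most $n\log R=O(n\log L)$.

Let $(x_i,a_i)$ be the parameters of the minor picks. By (4), $\sum_ix_i\le n$ and $\sum_ia_i\le|E(G)|$. Therefore

$$\log N_{\mathcal R}(G)\le O(n\log L)+\max\ \sum_i\psi(x_i,a_i),\qquad \psi(x,a)=\min\left\{L,\ \log\binom{x(x-1)/2}{a}\right\},\tag{6}$$

where the maximum is over the orderings that the rule can produce.

**General graphs.** A minimum of two nonnegative numbers is at most their geometric mean, so

$$\psi(x,a)\le\min\{L,x^2/2\}\le x\sqrt{L/2}.$$

Substituting this into (6) proves the first bound.

**Graphs with at most $dn$ edges.** Put $z=d^2/L\le1$. We claim that

$$\psi(x,a)\le xd+a\log(1/z).$$

If $x\ge L/d$, this follows from $\psi\le L$. Otherwise $xz<d$. The inequality $\binom Paz^a\le(1+z)^P$, with $P=x(x-1)/2$, then gives

$$\log\binom Pa\le x^2z+a\log(1/z)\le xd+a\log(1/z).$$

The sum in (6) is thus at most $nd+nd\log(L/d^2)=nd\log(2L/d^2)$. Finally,

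$$\log L=\log(L/d^2)+2\log d\le3d\log(2L/d^2),$$

so the term $O(n\log L)$ is absorbed. This proves the second bound. $\blacksquare$
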